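# Directed hypergraphs: local tests, minimax separation, and exact recovery of many communities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the directed hypergraph model of Zhu, Wang and Ren (2026), each node has one embedding as a source and another as a target, and embeddings may vary inside a community. Their global guarantee of exact recovery needs a signal per node of order $nr\log n$, where $r$ is the embedding dimension, while their necessary condition is of order $\log n$. We prove that a signal of order $\log n+rK/n_{\min}$ suffices, where $K$ is the number of communities and $n_{\min}$ is the size of the smallest one. Neither quantity needs to be known, and no balance or eigengap condition is imposed. We also prove that both terms are necessary when hyperedges can contain three or more nodes, $2\le r\lesssim\sqrt{n_{\min}}$, and the separation lies below an explicit ceiling. In this range the minimax threshold for balanced communities is $\log n+rK^2/n$ up to constants, with $K$ allowed to grow linearly in $n$. The procedure is an exhaustive search, so the results concern statistical and not computational limits.

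**Keywords:** Directed hypergraph; Exact recovery; Latent space model; Minimax lower bound.

## 1 Introduction

Relational data are often summarized by sorting the units into communities whose members connect in similar ways. The strongest form of this goal is exact recovery, in which every unit is placed correctly. In stochastic block models with a fixed number of communities, it becomes possible at expected degrees of order $\log n$ (Abbe et al., 2016), even with unknown parameters (Abbe and Sandon, 2015). For ordinary graphs, variation inside communities has been studied through latent space models (Gao et al., 2022). Directed graphs with a growing number of communities have been treated at much higher density (Aalipur and Qin, 2026).

Interactions among groups call for hypergraphs. Sharp thresholds are available for undirected hypergraph block models with a fixed number of communities (Zhang and Tan, 2023; Dumitriu and Wang, 2026), and Han et al. (2022) study the limits of clustering in tensor block models. In these models all members of a community behave identically. The embedding model of Zhen and Wang (2023) drops that requirement. Zhu, Wang and Ren (2026), abbreviated ZWR, extend it to hyperedges that point from a tail set to a head set, with separate communities on the two sides.

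The theory of ZWR leaves a wide gap. Let $d_n$ be the order of the expected degree and $\Delta_n$ the separation between communities. Their Theorem 3 recovers both partitions when $d_n\Delta_n^2\gtrsim nr\log n$, and their Theorem 5 shows that $d_n\Delta_n^2\gtrsim\log n$ is needed. The sufficient condition in effect asks a single node to outweigh the estimation error of the whole tensor. The necessary condition treats the community centers as known. We show that with many communities neither describes the true threshold.

Our procedure compares candidate fits only on the hyperedges that touch the nodes where the candidates disagree. Estimation by tests goes back to Le Cam (1973) and Birgé (2006), and classifying a node against a fit made without it follows Gao et al. (2017). Localizing the tests lets us charge $\log n$ only for the disputed nodes, and charge once for the centers.

The paper makes three contributions. First, we prove exact recovery at signal $\log n+rK/n_{\min}$, allowing within-community variation as large as a small fixed multiple of the separation. Under the assumptions of ZWR, this weakens their signal requirement by a factor of order at least $\min\{nr,(n/K)^2\log n\}$. Second, the tuning parameter needs only an upper bound on that variation. When the variation is below the noise level, one universal value works for all separations and community sizes. Third, we prove a lower bound containing the term $rK/n_{\min}$, which fixes the minimax threshold up to constants in the range stated in the abstract.

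## 2 Methodology

### 2.1 Embedding model and configurations

Fix integers $p,q\ge1$ and a constant $c_0\ge 1$, and put $m=p+q$. A possible hyperedge is a pair $\omega=(T,H)$ of disjoint subsets of $[n]$ with $1\le|T|\le p$ and $1\le|H|\le q$. Node $i$ has embeddings $\beta_i^*,\zeta_i^*\in\mathbb R^r$ of Euclidean norm at most $c_0$. With its null nodes multiplied out, the model of ZWR has independent hyperedge indicators $a_\omega$ with

$$
\mathrm{pr}(a_\omega=1)=s_n\sigma(\theta^*_\omega),\qquad 
\theta^*_\omega=r^{-(m-|T|-|H|)/2}\sum_{h=1}^r\prod_{i\in T}\beta^*_{ih}\prod_{j\in H}\zeta^*_{jh}. \tag{2.1}
$$

Here $\sigma(t)=(1+e^{-t})^{-1}$ and $s_n\in(0,1]$. As in ZWR, $s_n$, $r$ and $c_0$ are given. We write $d_n=s_nn^{m-1}$.

For vectors $x_1,\dots,x_m$ we have $\sum_h\prod_u|x_{uh}|\le\prod_u\|x_u\|_2$. All interaction parameters below therefore lie in $[-B,B]$, where $B=c_0^m$. On this interval $\kappa\le\sigma'\le1/4$, where $\kappa=\sigma'(B)$.

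The nodes are partitioned into $K^*_{\rm ta}\ge2$ tail communities and, separately, into $K^*_{\rm he}\ge2$ head communities. The center of a community is the mean of its members' embeddings on that side. Let $b_i^*$ and $z_i^*$ be the tail and head centers of node $i$.

The procedure uses only *full* hyperedges, those with $|T|=p$ and $|H|=q$. A *role* is a node together with a side, so a full hyperedge uses $m$ roles. Removing one role leaves a *context* of that side. If a context $f$ avoids the node of a role $v$ of the same side, then $v+f$ denotes the hyperedge they form.

A *configuration* $\mathcal C$ on $V\subseteq[n]$ consists of a tail partition of $V$, a head partition of $V$, and a center in $\mathbb R^r$ of norm at most $c_0$ for each block. It defines a tensor $X$ on the full hyperedges within $V$, obtained from (2.1) by replacing embeddings with centers. For a block $l$, let $X(l,f)$ be the value obtained by putting its center in the vacant position of the context $f$. We call $X(l,\cdot)$ the *profile* of $l$.

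The complexity of a configuration with $K_{\rm ta}$ and $K_{\rm he}$ blocks is

$$
D(\mathcal C)=\min\{r(K_{\rm ta}+K_{\rm he}),\ K_{\rm ta}^pK_{\rm he}^q\}.
$$

It is *$\tau$-separated* if, for all distinct blocks $l,l'$ on the same side and all $i,i'\in V$,

$$
\sum_{f\text{ within }V\setminus\{i,i'\}}\{X(l,f)-X(l',f)\}^2\ge\tau^2n^{m-1}.
$$

The true partitions and centers form a configuration $\mathcal C^*$ with tensor $X^*$.

### 2.2 Estimation by local tests

For a set $U$ of roles of nodes in $V$, let $\langle\cdot,\cdot\rangle_U$ and $\|\cdot\|_U$ be the Euclidean inner product and norm over the full hyperedges within $V$ that use a role in $U$. We abbreviate $\|\cdot\|_{\{v\}}$ to $\|\cdot\|_v$. Two configurations *agree off $U$* if they induce the same partitions of the roles outside $U$. Their centers may differ.

Put $\epsilon=\kappa^3/(128m^2)$, and let $C_1$ be the constant of Lemma 1 below. Given $\tau_n>0$, we *accept* $\mathcal C$ if it is $\tau_n$-separated and

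$$
\langle a-s_n\sigma(X),X'-X\rangle_U-\frac{\kappa s_n}{4}\|X'-X\|_U^2\le\epsilon d_n\tau_n^2|U|+C_1D(\mathcal C') \tag{2.2}
$$

for every $U$ and every configuration $\mathcal C'$, with tensor $X'$, that agrees with $\mathcal C$ off $U$. The left side is large when $\mathcal C'$ explains the hyperedges touching $U$ better than $\mathcal C$ does. The first allowance on the right covers the labels and individual variation of the roles in $U$. The second covers the centers of $\mathcal C'$.

For each pair of distinct nodes $i,i'$ we carry out three steps.

1. On $V=[n]\setminus\{i,i'\}$, select an accepted configuration $\widehat{\mathcal C}$ of least complexity, using only hyperedges within $V$. Call its tensor $\widehat X$. If none is accepted, skip this pair.
2. Assign each of the four roles $v$ of $i$ and $i'$ to a block $l$ of its side that minimizes $\sum_{f\text{ within }V}\{a_{v+f}-s_n\sigma(\widehat X(l,f))\}^2$.
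3. On each side, join $i$ and $i'$ if they receive the same block.

The estimated communities are the connected components of the two resulting graphs. Table 1 compares the guarantees.

**Table 1.** Order of $d_n\Delta_n^2$ for balanced communities, with $K=K^*_{\rm ta}\vee K^*_{\rm he}$.

| Result | Conclusion | Order |
|---|---|---|
| ZWR, Theorem 2 | The oracle fit is a local minimizer | $rK\log n+d_nK^3/n^2$ |
| ZWR, Theorem 3 | Sufficient for exact recovery | $nr\log n$ |
| ZWR, Theorem 5 | Necessary | $\log n$ |
| Corollary 1 | Sufficient for exact recovery | $\log n+rK^2/n$ |
| Theorem 2 | Necessary, in the range (3.2) | $\log n+rK^2/n$ |

## 3 Statistical properties

Let $n_{\min}$ be the smallest community size on either side, and let $D^*=D(\mathcal C^*)$. Define the squared tail separation as the minimum, over nodes $i,i'$ in different tail communities, of

$$
\frac1{n^{m-1}}\sum_{i_2,\dots,i_p,j_1,\dots,j_q\in[n]}\Big\{\sum_{h=1}^r(b^*_{ih}-b^*_{i'h})\,b^*_{i_2h}\cdots b^*_{i_ph}\,z^*_{j_1h}\cdots z^*_{j_qh}\Big\}^2 .
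$$

Define the head separation symmetrically, and let $\bar\Delta_n$ be the smaller of the two separations. The quantity $\Delta_n$ of ZWR is the same, except that it averages over community labels instead of nodes. We measure within-community variation by

$$
\eta_n^2=n^{1-m}\max_v\|\theta^*-X^*\|_v^2,
$$

with $V=[n]$. In the following conditions, $C$ is a sufficiently large constant depending only on $(p,q,c_0)$.

**Condition 1.** $n_{\min}\ge2(m+2)$ and $d_n\bar\Delta_n^2\ge CD^*/n_{\min}$.

Condition 1 asks the smallest community, taken as a whole, to carry more signal than there are parameters in the centers. It does not bound the ratio of community sizes.

**Condition 2.** $C\{\eta_n+(\log n/d_n)^{1/2}\}\le\tau_n\le\bar\Delta_n/C$.

Such a $\tau_n$ exists when $\eta_n$ is a small fraction of $\bar\Delta_n$ and $d_n\bar\Delta_n^2$ is a large multiple of $\log n$. Its range does not involve the numbers or sizes of the communities.

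**Theorem 1.** *Under Conditions 1 and 2, the procedure of Section 2.2 returns the true tail and head partitions, and hence $K^*_{\rm ta}$ and $K^*_{\rm he}$, with probability at least $1-\exp(-d_n\tau_n^2/C)\ge1-n^{-C}$.*

Theorem 1 is nonasymptotic. Its proof uses $\theta^*$ only through $\eta_n$, so the deviations from $X^*$ need not have low rank.

To compare it with Theorem 3 of ZWR, recall their two structural assumptions. *Balance* requires every tail community to have at least $C_0n/K^*_{\rm ta}$ members and every head community at least $C_0n/K^*_{\rm he}$. *Cohesion* requires

$$
\varsigma_n:=\max_i\{\|\beta_i^*-b_i^*\|_2\vee\|\zeta_i^*-z_i^*\|_2\}\le c_\varsigma\Delta_n
$$

for a sufficiently small constant $c_\varsigma$.

**Corollary 1.** *Assume balance and cohesion. Let $K=K^*_{\rm ta}\vee K^*_{\rm he}$, and suppose that $K/n$ is at most a sufficiently small constant. There is a constant $C'$, depending only on $(p,q,c_0,C_0)$, such that if*

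$$
d_n\Delta_n^2\ge C'\Big\{\log n+\frac{\min(rK^2,K^{m+1})}{n}\Big\}, \tag{3.1}
$$

*then the procedure with $\tau_n=C_0^{(m-1)/2}\Delta_n/C$ recovers both partitions with probability at least $1-\exp(-d_n\Delta_n^2/C')$.*

Corollary 1 keeps the structural assumptions of Theorem 3 of ZWR and replaces its requirement $d_n\Delta_n^2\gtrsim nr\log n$ by (3.1). It matches their necessary condition whenever $rK^2\lesssim n\log n$, and also for bounded $K$ and arbitrary $r$. On the event of exact recovery, refitting with the estimated partitions solves the problem that defines their oracle estimator. Their bounds for that estimator therefore transfer to the refit under the hypotheses of those bounds.

**Remark 1.** If $\eta_n^2\le\log n/d_n$, the choice $\tau_n=2C(\log n/d_n)^{1/2}$ is valid as soon as $d_n\bar\Delta_n^2\ge4C^4(\log n+D^*/n_{\min})$. Nothing about the separation or the communities then has to be known. For larger $\eta_n$ some scale must be supplied. Tight groups arranged in distant pairs can satisfy both conditions for two nested partitions, at different values of $\tau_n$.

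We next show that the second term in (3.1) is unavoidable. For $K\ge2$ and $Kk\le n$, let $\mathcal M(K,k,\Delta)$ be the class of models (2.1) with at most $K$ communities on each side, $n_{\min}\ge k$, $\bar\Delta_n\ge\Delta$ and $\eta_n\le\Delta/(2C^2)$. Put $p_0=\min(p,q)$.

**Theorem 2.** *Let $m\ge3$. There is a constant $c>0$, depending only on $(p,q)$, with the following property. Suppose that*

$$
2\le r\le c\sqrt k,\qquad 0<\Delta^2\le c\min\{K^{-2},\ (k/n)^{p_0-1}r^{1-m-p_0}\}. \tag{3.2}
$$

*If $d_n\Delta^2\le c(\log n+rK/k)$, then every estimator of the two partitions errs with probability at least $1/2$ under some model in $\mathcal M(K,k,\Delta)$ with $\varsigma_n=0$. If $k=\lfloor n/K\rfloor$, this model can be taken balanced with $C_0=1/2$ and $\Delta_n^2\ge2^{1-m}\Delta^2$.*

Theorem 2 applies to estimators that use hyperedges of all sizes. In the hard models for the second term, two communities of size $k$ differ along a low-rank direction that the rest of the hypergraph does not reveal. That direction has about $rK$ unknown signs, and only $2k$ nodes carry information about them.

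**Corollary 2.** *Let $m\ge3$ and assume (3.2). Exact recovery uniformly over $\mathcal M(K,k,\Delta)$ is achieved with probability at least $1-n^{-C}$ if $d_n\Delta^2\ge4C^4(\log n+rK/k)$. It cannot be achieved with probability above $1/2$ if $d_n\Delta^2\le c(\log n+rK/k)$.*

For balanced communities the threshold is $\log n+rK^2/n$. It leaves the logarithmic regime at $K\asymp(n\log n/r)^{1/2}$, whatever the order $m\ge 3$. For example, let $p=q=2$, let $r$ be fixed, and let $\Delta$ be a small multiple of $1/K$. The critical sparsity is then $s_n\asymp(K^2\log n+K^4/n)/n^3$, for every $K$ up to a small multiple of $n$.

The situation differs for Gaussian mixtures with unstructured centers. There the cost of unknown centers grows like the square root of the number of parameters per cluster member, and estimating the centers first is wasteful (Even et al., 2024). In the range (3.2), the cost is linear in the number of parameters.

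## 4 Discussion

Exact recovery in this model has two costs. Each node must be distinguishable on its own, which costs $\log n$. The centers must also be learnable from the smallest community, which costs $rK/n_{\min}$.

Three questions are not settled here. We do not identify sharp constants. We give no polynomial-time algorithm. Finally, we prove the second term necessary only for $m\ge3$ and under (3.2). Outside that range Theorem 1 still holds, but we do not claim it is optimal when $D^*/n_{\min}$ exceeds the order $\log n$.

## Supplementary Material

Throughout, $s=s_n$ and $d=d_n$.

### A.1 Auxiliary lemmas

Lemma 1 assembles standard tools: the sign-pattern bound of Warren (1968), the random separation argument of Dudley (1978), and offset symmetrization (Liang et al., 2015). Related bounds appear in Zhang and Kileel (2023) and Zhou and Zhu (2026). We claim no novelty for it.

**Lemma 1.** *Let $a_\omega$ be finitely many independent Bernoulli variables with means $\varrho_\omega\le s$. Let $G=(G_\omega)$ be a vector of polynomials of degree at most $m$ in $D\ge1$ variables, with $|G_\omega|\le2B$ on a set $\mathcal X\subseteq\mathbb R^D$. There is $C_1=C_1(m,c_0)$ such that, for all $t>0$,*

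$$
\mathrm{pr}\Big[\sup_{\mathcal X}\Big\{\langle a-\varrho,G\rangle-\frac{\kappa s}8\|G\|^2\Big\}>C_1(D+t)\Big]\le e^{-t}.
$$

*Proof.* Let $F$ be any polynomial map of degree at most $2m$ on $\mathbb R^D$, and let $\mathcal S$ be the set of its nonzero values scaled to unit length. Suppose $M$ points of $\mathcal S$ have mutual distances at least $\delta\in(0,1]$, and that $y=D^{-1}\log M\ge1$.

A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $L=\lceil2\pi Dy/\delta\rceil\le8Dy/\delta$ hyperplanes strictly separate all pairs and contain none of the points. Warren's theorem states that $L\ge D$ polynomials of degree at most $\ell$ in $D$ variables attain at most $(4e\ell L/D)^D$ sign vectors in $\{\pm1\}^L$. Hence

$$
y\le\log(64emy/\delta)\le\log(64em/\delta)+y/2 .
$$

Thus $\log M\le2D\log(64em/\delta)$, which also holds when $y<1$.

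Let $\xi$ have independent uniform signs, and put $Z=\sup_{u\in\mathcal S\cup\{0\}}\langle\xi,u\rangle$. Dudley's entropy inequality in tail form (Vershynin, 2018, Theorem 8.1.6) gives $\mathrm{pr}\{Z>C_m(\sqrt D+t)\}\le2e^{-t^2}$, with $C_m$ depending only on $m$. Integrating, there is $C_m'$ such that

$$
E\exp(Z^2/C_m')\le e^D. \tag{A.1}
$$

Now put $\lambda=\kappa/8$ and $F_\omega=G_\omega+\lambda G_\omega^2/2$. On $\mathcal X$ we have $|F_\omega|\le(1+B)|G_\omega|$. Entrywise,

$$
(a-\varrho)G-\lambda sG^2\le(a-\varrho)G-\lambda\varrho G^2=(a-\varrho)F-\tfrac\lambda2(a+\varrho)G^2 .
$$

Let $a'$ be an independent copy of $a$, and set $\lambda'=\lambda/\{2(1+B)^2\}$. Since $a+a'\ge(a-a')^2$, the supremum $Y$ in the lemma is at most $E(Y'\mid a)$, where

$$
Y'=\sup_{\mathcal X}\sum_\omega\{(a_\omega-a'_\omega)F_\omega-\lambda'(a_\omega-a'_\omega)^2F_\omega^2\}.
$$

Given $w=|a-a'|$, the nonzero differences have independent uniform signs. Also $Y'\le Z^2/(4\lambda')$, where $Z$ is built from the polynomial map $(w_\omega F_\omega)_\omega$. Jensen's inequality and (A.1) give $E\exp(Y/C_1)\le e^D$ with $C_1=C_m'/(4\lambda')$. Markov's inequality completes the proof. ∎

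**Lemma 2.** *If $n_{\min}\ge2(m+2)$ and $|V|=n-2$, then the restriction of $\mathcal C^*$ to $V$ is $\delta$-separated, where $\delta=(2^{m-1}p!q!)^{-1/2}\bar\Delta_n$.*

*Proof.* Prescribe a community for each of the $m-1$ positions of a context. Fill the positions in turn with distinct nodes that avoid at most four excluded nodes. A position whose community has size $n_l$ has at least $n_l-m-2\ge n_l/2$ choices. So every label pattern keeps at least a fraction $2^{1-m}$ of its tuples in the definition of $\bar\Delta_n$. Each context arises from at most $p!q!$ ordered tuples. ∎

**Lemma 3.** *Let $\mathcal C$ be $\tau$-separated. Suppose two roles $v,v'$ of the same side lie in different blocks of $\mathcal C$ and in one block of $\mathcal C'$. Then $G=X-X'$ satisfies $\|G\|_v^2\vee\|G\|_{v'}^2\ge\tau^2n^{m-1}/4$.*

*Proof.* For contexts $f$ avoiding both nodes, $G_{v+f}-G_{v'+f}=X_{v+f}-X_{v'+f}$. The right side has norm at least $\tau n^{(m-1)/2}$, and the left side has norm at most $\|G\|_v+\|G\|_{v'}$. ∎

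### A.2 Proof of Theorem 1

Take $\delta$ from Lemma 2, and put $x=d\tau_n^2$, $y=d\delta^2$ and $\gamma=\kappa^2/(16m)$. Then $\epsilon=\kappa\gamma/(8m)$. For large $C$, the two conditions imply

$$
C^2\log n\le x\le y,\qquad \eta_n^2\le4\kappa\epsilon\tau_n^2,\qquad \eta_n\le\frac{\kappa\delta}4,\qquad \frac{8mC_1D^*}{\kappa\gamma y}\le\frac{n_{\min}}2. \tag{A.2}
$$

Fix $i\ne i'$ and $V=[n]\setminus\{i,i'\}$. The restriction of $\mathcal C^*$ to $V$ has the same numbers of blocks, and we keep its name.

**Step 1: the truth is accepted.** It is $\tau_n$-separated by Lemma 2, and (2.2) is trivial for empty $U$.

Fix $U$ with $|U|=j\ge1$, and fix the partitions of a configuration $\mathcal C'$ that agrees with $\mathcal C^*$ off $U$. Then $G=X'-X^*$ is a polynomial of degree at most $m$ in the $r(K_{\rm ta}+K_{\rm he})$ coordinates of the centers of $\mathcal C'$. It is also affine in the $K_{\rm ta}^pK_{\rm he}^q$ block values of $X'$. Lemma 1 therefore applies with $D=D(\mathcal C')$. Except with probability $\exp\{-j\epsilon x/(2C_1)\}$, for all choices of centers,

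$$
\langle a-s\sigma(\theta^*),G\rangle_U\le\frac{\kappa s}8\|G\|_U^2+C_1D(\mathcal C')+\frac{\epsilon xj}2 .
$$

Since $\|\theta^*-X^*\|_U^2\le j\eta_n^2n^{m-1}$, we also have

$$
s\langle\sigma(\theta^*)-\sigma(X^*),G\rangle_U\le\frac s4\|\theta^*-X^*\|_U\|G\|_U\le\frac{\kappa s}8\|G\|_U^2+\frac{d\eta_n^2j}{8\kappa}.
$$

The last term is at most $\epsilon xj/2$ by (A.2). Adding the two displays gives (2.2).

There are at most $(2n)^j$ sets $U$. Given $U$, the partitions of $\mathcal C'$ are determined by naming, for each role in $U$, a representative of its block, chosen outside $U$ when possible. This leaves at most $n^j$ possibilities. Hence $\mathcal C^*$ is accepted except with probability

$$
\sum_{j\ge1}\{2n^2e^{-\epsilon x/(2C_1)}\}^j\le4n^2e^{-\epsilon x/(2C_1)}. \tag{A.3}
$$

Work on this event. It depends only on hyperedges within $V$, and it gives $D(\widehat{\mathcal C})\le D^*$.

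**Step 2: few roles are fitted badly.** Put $G=X^*-\widehat X$ and

$$
U=\{v:s\|G\|_v^2\ge\gamma x\}.
$$

Both configurations are $\tau_n$-separated and $\gamma\le1/4$. By Lemma 3, applied in both directions, they agree off $U$. Each therefore satisfies (2.2) against the other on $U$. Adding these two inequalities cancels $a$ and gives

$$
s\langle\sigma(X^*)-\sigma(\widehat X),G\rangle_U-\frac{\kappa s}2\|G\|_U^2\le2\epsilon x|U|+2C_1D^*.
$$

Let $\Gamma=\sum_{v\in U}s\|G\|_v^2$. The left side is at least $\kappa s\|G\|_U^2/2$. This is at least $\kappa\Gamma/(2m)$, because a hyperedge uses $m$ roles. By the definition of $U$, we have $2\epsilon x|U|\le\kappa\Gamma/(4m)$. Therefore

$$
\Gamma\le8mC_1D^*/\kappa .
$$

Call a role *good* if $s\|G\|_v^2<\gamma y$. Every other role lies in $U$, so by (A.2) at most $n_{\min}/2$ roles are not good. Each true community thus has at least $n_{\min}/2-2\ge m$ good roles in $V$.

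**Step 3: all profiles are accurate.** By Lemmas 2 and 3, good roles from different true communities lie in different blocks of $\widehat{\mathcal C}$. So $\widehat{\mathcal C}$ has at least as many blocks as $\mathcal C^*$ on each side. Complexity is strictly increasing in both numbers of blocks, and $D(\widehat{\mathcal C})\le D^*$, so the numbers are equal. We can then label the blocks so that block $l$ contains all good roles of community $l$.

Choose $m$ good roles of community $l$. A context has $m-1$ nodes, so it avoids at least one of them. With norms now taken over the contexts within $V$,

$$
\|\widehat X(l,\cdot)-X^*(l,\cdot)\|^2\le m\gamma\delta^2n^{m-1}=(\kappa\delta/4)^2n^{m-1}. \tag{A.4}
$$

By Lemma 2 and the triangle inequality, distinct fitted profiles on one side are at distance at least $\delta n^{(m-1)/2}/2$.

**Step 4: the omitted nodes are classified correctly.** Condition on the hyperedges within $V$. Let $v$ be a role of $i$ or $i'$, with true community $l$. The vector $a_v=(a_{v+f})_f$ is independent of the fit and has mean $sP$, where $P=(\sigma(\theta^*_{v+f}))_f$.

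Write $P_l=\sigma(\widehat X(l,\cdot))$. For another block $l'$ of the same side, put $g=P_{l'}-P_l$. By Step 3 and (A.2),

$$
\|g\|\ge\frac{\kappa\delta}2n^{(m-1)/2},\qquad \|P-P_l\|\le\frac14\Big(\eta_n+\frac{\kappa\delta}4\Big)n^{(m-1)/2}\le\frac{\|g\|}4 .
$$

It follows that

$$
\|a_v-sP_{l'}\|^2-\|a_v-sP_l\|^2\ge\frac{s^2\|g\|^2}2-2s\langle a_v-sP,g\rangle .
$$

Block $l'$ can be chosen only if $\langle a_v-sP,g\rangle\ge s\|g\|^2/4$. The summands are bounded by one and have total variance at most $s\|g\|^2$. Bernstein's inequality bounds the probability of this event by

$$
\exp(-s\|g\|^2/35)\le\exp(-\kappa^2x/140).
$$

Summing this bound and (A.3) over pairs, roles and blocks, the total failure probability is at most

$$
2n^4e^{-\epsilon x/(2C_1)}+2n^3e^{-\kappa^2x/140}\le e^{-x/C}
$$

for large $C$, since $x\ge C^2\log n$. Outside the failure event, two nodes are joined on a side exactly when they share a community on that side. ∎

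### A.3 Proofs of Corollaries 1 and 2

Under balance, $n_{\min}\ge C_0n/K$ and $\bar\Delta_n^2\ge C_0^{m-1}\Delta_n^2$. Also $D^*\le\min(2rK,K^m)$. Replacing embeddings by centers one factor at a time gives $|\theta^*_\omega-X^*_\omega|\le mc_0^{m-1}\varsigma_n$, and so $\eta_n\le mc_0^{m-1}\varsigma_n$. Conditions 1 and 2 follow when $c_\varsigma$ and $K/n$ are small and $C'$ is large. This proves Corollary 1.

For Corollary 2, apply Theorem 1 with $\tau_n=\Delta/C$. Here $D^*\le2rK$, and $k\ge4/c^2\ge2(m+2)$ for small $c$. The converse is Theorem 2. ∎

### A.4 Proof of Theorem 2

By symmetry assume $p\le q$, so that $q\ge2$. The constant $c$ is taken small at the end. Note that $n\ge k\ge r^2/c^2$.

**Case 1: $rK/k\le\log n$.** This is the obstruction in Theorem 5 of ZWR. On each side take two communities of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Give them first coordinates $1$ and $1-2^{m-1}\Delta\ge1/2$, and set all other coordinates to zero. Then $\bar\Delta_n\wedge\Delta_n\ge\Delta$, and the communities are balanced.

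Exchange a fixed node of the first tail community with each node of the second in turn. An exchange alters $O(n^{m-1})$ interaction parameters, each by $O(\Delta)$. Its Kullback–Leibler divergence from the initial model is thus $O(d\Delta^2)=O(c\log n)$. Fano's inequality over these $\lceil n/2\rceil$ distinct partitions gives the claim.

**Case 2: $rK/k>\log n$.** Now $K\ge r/c^2$ and $d\Delta^2\le2crK/k$. We use the conditional second moment method for spiked models (see Banks et al., 2018).

**Step 1: construction.** Put $R=[2k]$, $J=K-2$ and $N=n-2k\ge n/2$. Split the nodes outside $R$ into groups $G_1,\dots,G_J$ whose sizes differ by at most one. Each has at least $k$ nodes, and $w_l=|G_l|/N\in[1/(2J),2/J]$.

With $\alpha=4^{-m-1}$, define

$$
L=\max\Big\{1,\frac{2kn^{m-1}\Delta^2}r\Big\},\quad v=\min\Big\{L^{1/q},\frac{\alpha N}r\Big\},\quad u=(L/v^q)^{1/p},\quad \mu=sL .
$$

For small $c$,

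$$
1\le u\le\alpha k/r^2,\qquad1\le v\le\alpha N/r,\qquad\mu\le4cK,\qquad su^p\le1. \tag{A.5}
$$

Only the two upper bounds involving $u$ need checking, and both hold if $u=1$. Otherwise $v=\alpha N/r$, and (3.2) gives $u^p\le2c(2/\alpha)^q(k/r^2)^p$. In that case also $su^p=\mu/v^q\le4cKr^2/(\alpha N)^2\le8c/\alpha^2$.

Let $x\in\{\pm1\}^R$ have $k$ entries of each sign, with $x_1=1$. Let $\varepsilon$ be a $J\times(r-1)$ sign matrix, and put $g_l=1/4+l/(4J)$. Define

$$
\begin{aligned}
i\in R:&\quad \beta_i=\big(\sqrt{u/k}\;x_i\mathbf 1_{r-1},\,0\big),&&\zeta_i=0,\\
i\in G_l:&\quad \beta_i=(\mathbf 0_{r-1},\,g_l),&&\zeta_i=\big(\sqrt{v/N}\;\varepsilon_{l\cdot},\,g_l\big).
\end{aligned}
$$

All norms are at most one. The tail communities are $G_1,\dots,G_J$ and the two halves $R_\pm=\{i\in R:x_i=\pm1\}$. The head communities are $G_1,\dots,G_J$ and $R$. There is no variation inside communities.

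Let $W=\mathrm{diag}(w)$ and $\Sigma=\varepsilon^\top W\varepsilon$, and let $\mathcal A$ be the event $I/4\preceq\Sigma\preceq3I$. For uniform $\varepsilon$, the singular values of $\varepsilon$ are $\sqrt J+O(\sqrt r)$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.6.1). Since $r\le c^2K$, we get $\mathrm{pr}(\mathcal A)\ge1/2$.

**Step 2: separation on $\mathcal A$.** Consider index tuples lying entirely outside $R$, which make up a fraction at least $2^{1-m}$ of all tuples. On them, the profile of $G_l$ on either side is $g_l$ times a product of $m-1$ of the $g$'s. The head profile of $R$ is zero, and the tail profiles of $R_\pm$ are at most $\alpha$ in absolute value. So every pair of communities other than $R_+,R_-$ differs by at least $4^{-m}/J$ on these tuples. Its squared separation is at least $32^{-m}K^{-2}\ge\Delta^2$.

For $R_+$ and $R_-$, direct summation gives the squared separation

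$$
\frac{2^{p+1}L}{kn^{m-1}}\sum_{h,h'}\Sigma_{hh'}^q .
$$

The matrix $\Sigma$ has unit diagonal and $\Sigma\succeq I/4$. By the Schur product theorem, its entrywise $q$th power also dominates $I/4$. The sum is therefore at least $(r-1)/4\ge r/8$, and the display is at least $\Delta^2$. Hence every model with $\varepsilon\in\mathcal A$ belongs to $\mathcal M(K,k,\Delta)$.

If $k=\lfloor n/K\rfloor$, all community sizes lie in $[k,2k]$. This gives balance with $C_0=1/2$, and $\bar\Delta_n^2\le2^{m-1}\Delta_n^2$.

**Step 3: inner products of likelihood ratios.** Only hyperedges with $T\subseteq R$ and $H\cap R=\varnothing$ depend on $(x,\varepsilon)$. Write $\psi(j)=l$ for $j\in G_l$, and put $\chi_S(H)=\prod_{j\in H}\prod_{h\in S}\varepsilon_{\psi(j)h}$. For such a hyperedge with $|T|=p'$ and $|H|=q'$,

$$
\theta_\omega=\delta\prod_{i\in T}x_i\sum_{h=1}^{r-1}\chi_{\{h\}}(H),\qquad\delta=r^{-(m-p'-q')/2}(u/k)^{p'/2}(v/N)^{q'/2}.
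$$

The number $\delta$ is a product of $m\ge3$ factors, each at most $r^{-1/2}$ and one at most $r^{-1}$. Thus $\delta\le r^{-2}$.

Let $Q$ be the law obtained by setting $\theta_\omega=0$ on these hyperedges, and put $\varphi(t)=\sigma(t)-1/2=\tanh(t/2)/2$. For a common $x$ and two matrices $\varepsilon,\varepsilon'$, independence gives

$$
E_Q\Big(\frac{dP_{x,\varepsilon}}{dQ}\frac{dP_{x,\varepsilon'}}{dQ}\Big)\le e^{\Xi},\qquad\Xi=\frac{2s}{1-s/2}\sum_\omega\varphi(\theta_\omega)\varphi(\theta'_\omega),
$$

where the sum runs over these hyperedges. Since $\varphi$ is odd, $\Xi$ does not depend on $x$.

The Taylor series of $\varphi(t)-t/4$ has only odd powers. With its coefficients replaced by their absolute values, it equals $\tan(t/2)/2-t/4$, which is at most $t^3$ on $[0,1]$. Hence

$$
\varphi\Big(\delta\sum_h\chi_{\{h\}}\Big)=\frac\delta4\sum_h\chi_{\{h\}}+\sum_{|S|\text{ odd}}\lambda_S\chi_S,\qquad\sum_S|\lambda_S|\le(r\delta)^3\le\frac\delta r .
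$$

The product of two such expansions is $(\delta^2/16)\sum_{h,h'}\chi_{\{h\}}\chi'_{\{h'\}}$ plus a remainder. The remainder is a combination of terms $\chi_S\chi'_{S'}$ with $S,S'$ nonempty. Its coefficients are deterministic and have total absolute value at most $\delta^2/2+\delta^2/r^2\le\delta^2$.

Define $\rho_{SS'}=\sum_lw_l\prod_{h\in S}\varepsilon_{lh}\prod_{h\in S'}\varepsilon'_{lh}$ and $e_{q'}=\sum_{|H|=q'}\chi_S(H)\chi'_{S'}(H)$. We claim that

$$
s\binom{2k}{p'}\delta^2|e_{q'}|\le2^pq^2(\mu\rho_{SS'}^2+1). \tag{A.6}
$$

First, $\binom{2k}{p'}\delta^2\le2^pu^p(v/N)^{q'}$.

If $q'\ge2$, then $q'!\,e_{q'}$ differs from $(N\rho_{SS'})^{q'}$ only through tuples with a repeated node. So $|e_{q'}|\le N^{q'}(\rho_{SS'}^2+q^2/N)$. Now (A.6) follows from $su^pv^{q'}\le\mu\le N$.

If $q'=1$, then $(v/N)|e_1|=v|\rho_{SS'}|\le v^2\rho_{SS'}^2+1$. Now (A.6) follows from $su^pv^2\le\mu$ and $su^p\le1$.

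Summing (A.6) over the $pq$ hyperedge sizes gives

$$
\Xi\le C_2\Big(r^2+\mu\sum_{h,h'}\rho_{\{h\}\{h'\}}^2+\mu\sum_{S,S'}\pi_{SS'}\rho_{SS'}^2\Big). \tag{A.7}
$$

Here $C_2=C_2(p,q)$, and the deterministic weights $\pi_{SS'}\ge0$ have total at most one and are supported on nonempty sets.

**Step 4: the second moment.** For a uniform sign vector $\xi$ and $0\preceq\Lambda\preceq I/4$, comparison with a Gaussian vector gives

$$
Ee^{\xi^\top\Lambda\xi}\le\det(I-2\Lambda)^{-1/2}\le e^{2\,\mathrm{tr}\Lambda}. \tag{A.8}
$$

Let $\varepsilon,\varepsilon'$ be independent and uniform. By (A.5), we may take $c$ small enough that $2C_2\mu\le J/24$.

Given $\varepsilon'\in\mathcal A$, the first sum in (A.7) is the sum, over the independent columns of $\varepsilon$, of the quadratic form with matrix $W\varepsilon'\varepsilon'^\top W$. This matrix has norm at most $6/J$ and trace at most $2r/J$. By (A.8),

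$$
E\Big\{\mathbb I(\varepsilon'\in\mathcal A)\exp\Big(2C_2\mu\sum_{h,h'}\rho_{\{h\}\{h'\}}^2\Big)\Big\}\le e^{r^2}.
$$

Each $\rho_{SS'}$ is distributed as $\langle w,\xi\rangle$, and $\|w\|^2\le2/J$. So (A.8) and convexity give

$$
E\exp\Big(2C_2\mu\sum_{S,S'}\pi_{SS'}\rho_{SS'}^2\Big)\le2 .
$$

Let $P_x$ be the average of $P_{x,\varepsilon}$ over $\varepsilon\in\mathcal A$. By the Cauchy–Schwarz inequality,

$$
E_Q\Big(\frac{dP_x}{dQ}\Big)^2\le4E\{\mathbb I(\varepsilon'\in\mathcal A)e^\Xi\}\le8e^{(C_2+1)r^2}=:\Upsilon .
$$

There are $M=\frac12\binom{2k}k\ge2^{k-1}$ vectors $x$, and they give distinct tail partitions. For any estimator $\widehat x$, two more applications of the Cauchy–Schwarz inequality give

$$
\frac1M\sum_xP_x(\widehat x=x)\le\frac1M\sum_x\{\Upsilon\,Q(\widehat x=x)\}^{1/2}\le(\Upsilon/M)^{1/2}.
$$

Since $4\le r^2\le c^2k$, the right side is at most $1/2$ for small $c$. Some pair $(x,\varepsilon)$ with $\varepsilon\in\mathcal A$ therefore has error probability at least $1/2$. ∎

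## References

Aalipur, B. and Qin, Y. (2026). Exact recovery by neighborhood smoothing in directed stochastic block models. arXiv:2601.16427.

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.

Abbe, E. and Sandon, C. (2015). Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.

Dumitriu, I. and Wang, H.-X. (2026). Optimal and exact recovery on the general nonuniform hypergraph stochastic block model. arXiv:2304.13139.

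Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

Gao, F., Ma, Z. and Yuan, H. (2022). Community detection in sparse latent space models. arXiv:2008.01375.

Han, R., Luo, Y., Wang, M. and Zhang, A. R. (2022). Exact clustering in tensor block model: statistical optimality and computational limit. *J. R. Stat. Soc. B* 84.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. Conference on Learning Theory*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

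Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhang, Q. and Tan, V. Y. F. (2023). Exact recovery in the general hypergraph stochastic block model. arXiv:2105.04770.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

Zhen, Y. and Wang, J. (2023). Community detection in general hypergraph via graph embedding. *J. Amer. Statist. Assoc.* 118.

Zhou, Z. and Zhu, Y. (2026). Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.

Zhu, G., Wang, H. and Ren, M. (2026). Directed hypergraphs: tensor representation, embedding modeling, and community detection. arXiv:2611.29655.
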